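# The Computational Threshold for Demixing Structured Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of two vectors, each with structured sparsity in its own orthonormal basis, from nonlinear observations of their sum. The components are identifiable exactly when their incoherence parameter $\varepsilon$ is below $1$. We show that the computational threshold is $1/\sqrt2$. For every $\varepsilon<1/\sqrt2$ and every structured sparsity model, a fractional version of iterative thresholding converges linearly, with a constant number of model projections per iteration. It needs $\mathcal O(s+\log|\mathbb M|)$ samples, where $s$ is the sparsity and $\mathbb M$ is the family of allowed supports. For every $\varepsilon>1/\sqrt2$, the randomized Exponential Time Hypothesis rules out all polynomial-time algorithms, even when the sum is observed exactly and the projection is easy to compute.

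## 1 Introduction

In the *demixing* problem, a vector $\beta=\Phi\theta_1+\Psi\theta_2\in\mathbb R^p$ has to be split into its two components. Here $\Phi,\Psi$ are known orthonormal bases, and the supports of $\theta_1,\theta_2$ belong to known families, such as unions of blocks or rooted subtrees [3]. Soltani and Hegde [1, 2] consider the observations
$$y=g(X\beta)+e,\tag{1.1}$$
with a design $X\in\mathbb R^{n\times p}$, a monotone link $g$ and noise $e$. They show that iterative hard thresholding can succeed with $n=\mathcal O(s)$ samples.

Three things can prevent recovery: (i) the decomposition may not be unique; (ii) there may be too few samples; and (iii) the decomposition may be hard to compute. The first is governed by an incoherence parameter $\varepsilon$ (Definition 2.2), and disappears when $\varepsilon<1$. The second then disappears when $n\gtrsim s+\log|\mathbb M|$. Guarantees for efficient algorithms ask for more. The condition in [1] forces $\varepsilon\le0.072$, even for a linear link and an isometric design.

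In this paper we determine how much incoherence efficient demixing needs.

* **Below $1/\sqrt2$,** one algorithm works for all support families and all pairs of bases. It converges linearly, and the ratio $\sup g'/\inf g'$ may be arbitrary (Theorems 3.1 and 3.2).
* **Above $1/\sqrt2$,** no polynomial-time algorithm works, for any number of samples, under a standard worst-case hypothesis (Theorem 4.1). The hard instances are uniquely and stably identifiable.

Earlier guarantees for general models rest on nearest-point projections [1, 4, 5]. The basic nearest-point argument reaches $\varepsilon<1/2$ (Proposition 4.5), and the sharp thresholding constant of [6] raises this to $0.618$. The recent regularization method of [9] assumes small mutual coherence, and the phase transitions of [8] concern randomly oriented bases. The closest positive result is the sharp bound $\delta_{2s}<1/\sqrt2$ of Cai and Zhang [7] for $\ell_1$-minimization. It has the same constant, but it requires a restricted isometry on *all* sparse supports, and its sharpness concerns one algorithm. Lower bounds for sparse regression such as [10, 11, 12] use general ill-conditioned designs or average-case assumptions. We know of no earlier sharp threshold for demixing that applies to all efficient algorithms.

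Several of our tools have precedents. Fractional supports appear in variational and Boolean relaxations [13, 14], and averaging over sparse vectors is central to [7]. Encoding consistency as a linear subspace and then embedding it locally follows [16]. Subexponential-size reductions to dense two-player games appear in [17], and our algebraic checks are in the style of Freivalds [18]. The new ingredients are inequality (3.3), the iteration built on it, and the subspace of Lemma 4.4.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. Products of vectors, and scalar functions of vectors, are taken coordinatewise. Put $\Gamma=[\Phi\ \Psi]$ and $\theta=[\theta_1;\theta_2]$, so that $\beta=\Gamma\theta$ and $\|\Gamma\|=\sqrt2$.

**Definition 2.1.** Let $\mathbb M_1,\mathbb M_2$ be nonempty families of subsets of $[p]$ of size at most $s$. The *model* $\mathbb M$ consists of the stacked supports $S_1\sqcup S_2\subseteq[2p]$ with $S_i\in\mathbb M_i$. A *model vector* is a vector supported inside a member of $\mathbb M$. The *projection* $\mathcal P(t)$ returns a set $S\in\mathbb M$ that maximizes $\|t_S\|$.

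This is the projection used in [1]. It treats the two components separately.

**Definition 2.2.** The *incoherence* of the model is
$$\varepsilon=\max_{S_i,T_i\in\mathbb M_i}\big\|(\Phi^T\Psi)_{S_1\cup T_1,\;S_2\cup T_2}\big\|.$$

This is the parameter of [1] evaluated on differences of model vectors, as in [4]. Model vectors satisfy $\|\Gamma(t-t')\|^2\ge(1-\varepsilon)\|t-t'\|^2$, and the constant is attained. Hence all decompositions are unique if and only if $\varepsilon<1$.

We assume $0<l_1\le g'\le l_2$. A decreasing link is handled by changing signs.

**Fact 2.3.** Let $\|M\|\le1$. On matrices $0\preceq K,K'\preceq I$, the function $\|K'^{1/2}MK^{1/2}\|^2$ is convex and $1$-Lipschitz in each argument separately.

Indeed, it equals both $\lambda_{\max}(K^{1/2}M^TK'MK^{1/2})$ and $\lambda_{\max}(K'^{1/2}MKM^TK'^{1/2})$.

The *randomized Exponential Time Hypothesis* (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{cN}$. By the sparsification lemma [19], the formulas may be assumed to have $\mathcal O(N)$ clauses.

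## 3 Algorithm and main theory

Fix a known bound $\varepsilon\le\varepsilon_0<1/\sqrt2$, and set
$$\alpha=1+\sqrt2,\qquad \kappa=\frac{1-2\varepsilon_0^2}{12},\qquad c_0=\frac\kappa{20},\qquad C_0=\frac{400}\kappa.$$
For $\tau\in[0,1]$, let $\bar\tau=\max(\tau,\kappa)$ and $\pi=\bar\tau(2-\bar\tau)$. Define
$$\mu(\tau)=\max\Big\{\frac53,\ \sqrt2+\frac{4\pi}{1+2\alpha\pi}\Big\},\qquad
\lambda(\tau)=2\mu(\tau)\frac{1-\bar\tau}{\bar\tau},\qquad
\zeta(\tau)=\mu(\tau)\frac{1-\bar\tau}{\bar\tau^2}+c_0.$$
We use the convex loss of [1],
$$F(t)=\frac1n\sum_{i=1}^n\big[\Theta(x_i^T\Gamma t)-y_i\,x_i^T\Gamma t\big],\qquad\Theta'=g,$$
where $x_i^T$ is the $i$th row of $X$. The step size $\eta$ and the integers $N_1,N_2,N_3$ below are fixed in the proofs.

> **Algorithm 1: Structured Demixing with Fractional Thresholding**
>
> **Support**$(w)$. Set $\tau^0=1_{\mathcal P(w)}$. For $i=0,\dots,N_1-1$, compute
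> $$T_i=\mathcal P\big(\sqrt{\zeta(\tau^i)}\,w\big),\quad \mathrm{gap}_i=\langle\zeta(\tau^i)w^2,1_{T_i}-\tau^i\rangle,\quad \tau^{i+1}=\tau^i+N_1^{-1/2}(1_{T_i}-\tau^i).$$
> Return the $\tau^i$ with the smallest gap.
>
> **Demix**$(\tilde\beta,w)$. Repeat the following update $N_2$ times, and return $w$:
> $$\tau\leftarrow\textbf{Support}(w),\qquad w\leftarrow w-\eta\big[C_0\Gamma^T(\Gamma w-\tilde\beta)+\lambda(\tau)w\big].\tag{3.1}$$
>
> **Main loop.** The input includes a bound $R\ge\|\theta\|$. Set $t^0=0$. For $k=0,1,\dots$, let $r_k=2^{-k}R$ and do the following.
> 1. Set $v=t^k$. For $i=0,\dots,N_3-1$, let $G$ be $\nabla F(v)$ restricted to $\mathcal P(\nabla F(v))$, and update $v\leftarrow v+\frac2{i+2}\big(t^k-2r_kG/\|G\|-v\big)$, with $0/0=0$.
> 2. Set $w=\textbf{Demix}(\Gamma v,t^k)$ and $t^{k+1}=w_{\mathcal P(w)}$.

Hard thresholding commits to a single support. Update (3.1) instead computes an average $\tau$ of supports, and shrinks each coordinate according to how rarely it is selected. Our first theorem concerns this update.

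**Theorem 3.1.** *Let $\varepsilon\le\varepsilon_0<1/\sqrt2$. There are $N_1,\eta,C_1$ and $\rho<1$, depending only on $\varepsilon_0$, such that the iterates of (3.1) satisfy*
$$\|w^k-\theta\|\le\rho^k\|w^0-\theta\|+C_1\|\tilde\beta-\Gamma\theta\|$$
*for every $\tilde\beta$, every starting point $w^0$ and every model vector $\theta$.*

*Proof.* Let $S\in\mathbb M$ contain the support of $\theta$. Put $W=I-\Gamma^T\Gamma$. This matrix has norm one, zero diagonal blocks, and off-diagonal blocks $-\Phi^T\Psi$ and $-\Psi^T\Phi$.

**Step 1: incoherence on fractional supports.** Let $\tau=\mathbb E1_T$ for a random $T\in\mathbb M$, and let $T'$ be an independent copy. Then
$$\mathbb E1_{S\cup T}=1_S+\tau1_{S^c},\qquad \mathbb E1_{T\cup T'}=\tau(2-\tau).$$
The vectors $d=1_S+\bar\tau1_{S^c}$ and $\pi=\bar\tau(2-\bar\tau)$ differ from these by at most $\kappa$ and $2\kappa$ in each coordinate. Apply Fact 2.3 to each off-diagonal block of $W$. For $d'\in\{d,\pi\}$ it gives
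$$\|\operatorname{diag}(d)^{1/2}\,W\operatorname{diag}(d')^{1/2}\|^2\le\varepsilon_0^2+3\kappa\le(1-\kappa)^2/2.$$
Therefore, for all vectors $f,f'$,
$$\langle f,Wf\rangle\le(1-\kappa)\sum_j\frac{f_j^2}{\sqrt2\,d_j},\qquad
\langle f,Wf'\rangle\le(1-\kappa)\sum_j\Big(\frac{f_j^2}{2d_j}+\frac{f_j'^2}{4\pi_j}\Big).\tag{3.2}$$

**Step 2: a weighted null space inequality.** Write $\mu_j=\mu(\tau_j)$. We claim that every $h\in\mathbb R^{2p}$ satisfies
$$\sum_{j\in S}\mu_jh_j^2-\sum_{j\notin S}\mu_j\frac{1-\bar\tau_j}{\bar\tau_j}h_j^2+4c_0\|h\|^2\le C_0\|\Gamma h\|^2.\tag{3.3}$$

Let $u,z\in\mathbb R^{2p}$ be multipliers to be chosen. Since $W$ is symmetric and $\alpha^2-1=2\alpha$,
$$\begin{aligned}\big\langle Wh,(2\alpha(1+u)+2z)h\big\rangle={}&\langle(\alpha+u)h,W(\alpha+u)h\rangle+\langle(z+u)h,W(z-u)h\rangle\\&-\langle(z-1)h,W(z-1)h\rangle.\end{aligned}$$
Bound the first two terms by (3.2) and the last by $\|W\|\le1$. On the left, substitute $Wh=h-\Gamma^T\Gamma h$. We obtain
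$$\sum_j(\psi_j+\kappa Q_j)h_j^2\le\big\langle\Gamma h,\Gamma\big((2\alpha(1+u)+2z)h\big)\big\rangle,\tag{3.4}$$
where, coordinatewise,
$$Q=\frac{(\alpha+u)^2}{\sqrt2\,d}+\frac{(z+u)^2}{2d}+\frac{(z-u)^2}{4\pi},\qquad \psi=2\alpha(1+u)+2z-(z-1)^2-Q.$$
We choose the multipliers one coordinate at a time, and drop the index $j$.

*Coordinates in $S$.* Here $d=1$. The choice $u=z=3/4$ gives $\psi=(10+31\sqrt2)/32>5/3$. The choice $z=1$, $u=1-a$ gives
$$\psi=\sqrt2+2a-\frac{1+2\alpha\pi}{4\pi}a^2.$$
At $a=4\pi/(1+2\alpha\pi)\in[0,1]$ this equals $\sqrt2+a$. So one of the two choices gives $\psi\ge\mu$.

*Coordinates outside $S$.* Put $x=1-\bar\tau$, so that $d=1-x$ and $\pi=1-x^2$. Take $z=1$ and $u=\sqrt2-1-2x$. Expanding gives
$$\bar\tau\psi=E(x):=3-2\sqrt2-(2\sqrt2-1)x-\frac1{2(1+x)}+2\alpha\Big(x-\frac1{\sqrt2}\Big)^2.$$
Clearing denominators verifies the identity
$$E(x)+x\Big(\sqrt2+\frac{4\pi}{1+2\alpha\pi}\Big)=\Big(x-\frac1{\sqrt2}\Big)^2\Big[2\alpha-\frac{3-2\sqrt2}{1+x}-\frac{(2-\sqrt2)(1+x)}{\alpha/2-x^2}\Big].\tag{3.5}$$
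For $0\le x\le0.95$, the bracket exceeds $4.82-0.18-3.76>0$. For $0.95\le x\le1$, a termwise bound gives
$$E(x)+\tfrac53x\ge0.171-0.162-0.257+0.284>0.$$
In both cases $\psi\ge-\mu(1-\bar\tau)/\bar\tau$.

All these choices satisfy $Q\ge(2\sqrt2-2)^2/\sqrt2>0.4$ and $|2\alpha(1+u)+2z|\le12$. Thus the right side of (3.4) is at most
$$17\|\Gamma h\|\|h\|\le0.2\kappa\|h\|^2+C_0\|\Gamma h\|^2.$$
This proves (3.3).

**Step 3: the subroutine Support.** Let $\Delta=\min_{T\in\mathbb M}\|w_{T^c}\|^2$. Let $\Lambda=\Lambda(\varepsilon_0)$ bound both $\zeta$ and its Lipschitz constant on $[0,1]$. We show that, for a suitable $N_1$, the output satisfies
$$\langle w^2,1-\tau\rangle\le\Lambda\Delta/c_0,\qquad \langle\zeta(\tau)w^2,1_S-\tau\rangle\le c_0\Delta.\tag{3.6}$$

The set $T_i$ minimizes $\sum_{j\notin T}\zeta(\tau_j^i)w_j^2$, and $c_0\le\zeta\le\Lambda$. Hence $\|w_{T_i^c}\|^2\le\Lambda\Delta/c_0$. Averaging gives the first bound for every $\tau^i$.

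For the second bound, consider $H(\tau)=\sum_jw_j^2\int_{\tau_j}^1\zeta$. This is nonnegative, and $H(\tau^0)\le\Lambda\Delta$. Since $(1_T-\tau)^2\le(1-1_T)+(1-\tau)$,
$$H(\tau^{i+1})\le H(\tau^i)-N_1^{-1/2}\,\mathrm{gap}_i+\frac{\Lambda^2\Delta}{c_0N_1}.$$
Summing gives $\min_i\mathrm{gap}_i\le N_1^{-1/2}(\Lambda+\Lambda^2/c_0)\Delta$, which is at most $c_0\Delta$ for a large constant $N_1$. The optimality of $T_i$ now gives the second bound.

**Step 4: contraction.** Let $h=w-\theta$ and $\tau=\textbf{Support}(w)$. Note that $\Delta\le\|h\|^2$. For $j\in S$, completing the square gives
$$\lambda_jw_jh_j\ge-\mu_jh_j^2-\frac{\lambda_j^2}{4\mu_j}w_j^2\ge-\mu_jh_j^2-\zeta_j(1-\tau_j)w_j^2.$$
For $j\notin S$ we have $w_j=h_j$, so
$$\lambda_jw_jh_j\ge\mu_j\frac{1-\bar\tau_j}{\bar\tau_j}h_j^2+\zeta_j\tau_jw_j^2-c_0h_j^2.$$
Sum over $j$, and use (3.3) and (3.6). The vector $G=C_0\Gamma^T\Gamma h+\lambda(\tau)w$ then satisfies
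$$\langle G,h\rangle\ge2c_0\|h\|^2.$$
Also, $\lambda(\tau)^2$ is at most a constant times $1-\tau$. So (3.6) gives $\|G\|\le C\|h\|$ for some $C=C(\varepsilon_0)\ge1$.

With $\eta=2c_0/C^2$, we get $\|h-\eta G\|\le\rho\|h\|$, where $\rho^2=1-4c_0^2/C^2$. The error after (3.1) is $h-\eta G+\eta C_0\Gamma^T(\tilde\beta-\Gamma\theta)$. Summing a geometric series completes the proof. ∎

Each update uses a constant number of projections and multiplications by $\Gamma$ and $\Gamma^T$. It therefore takes near-linear time whenever these operations do. We now turn to the observations (1.1).

**Theorem 3.2.** *Let $\varepsilon\le\varepsilon_0<1/\sqrt2$. Let $X$ have independent, isotropic, subgaussian rows, with $n\ge C(s+\log|\mathbb M|)$. Take $N_2=\lceil C\rceil$ and $N_3=\lceil Cl_2/l_1\rceil$. With probability at least $1-2\exp(-cn)$, the following holds for all model vectors with $\|\theta\|\le R$, all $e$ and all $k$:*
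$$\|t^k-\theta\|\le2^{-k}R+\frac{C\nu}{l_1},\qquad \nu=\frac1n\max_{S\in\mathbb M}\|(\Gamma^TX^Te)_S\|.$$
*The constants $C,c>0$ depend only on $\varepsilon_0$ and the subgaussian norm of the rows.*

*Proof.* Fix a small constant $\delta\in(0,1)$. On a fixed subspace of dimension at most $4s$, the map $X/\sqrt n$ preserves squared norms within a factor $1\pm\delta$, except with probability $2\exp(C's-c'\delta^2n)$ [22, Theorem 5.39]. Take a union bound over the subspaces $\Gamma\mathbb R^{S\cup T}$ with $S,T\in\mathbb M$.

Let $\mathcal K$ be the convex hull of the model vectors of norm at most one. On the resulting event, the bilinear form of $\Gamma^T(X^TX/n-I)\Gamma$ is at most $2\delta$ in absolute value on pairs of such vectors. Hence
$$\Big|\tfrac1n\|X\Gamma f\|^2-\|\Gamma f\|^2\Big|\le2\delta\qquad(f\in\mathcal K).\tag{3.7}$$
Moreover, $F(t+f)-F(t)-\langle\nabla F(t),f\rangle$ lies between $l_1/2$ and $l_2/2$ times $\|X\Gamma f\|^2/n$.

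Step 1 of the main loop is the Frank–Wolfe method on $t^k+2r_k\mathcal K$. After $N_3$ steps, its objective error is at most $2C_F/(N_3+2)$, where $C_F$ bounds the Hessian form on differences of feasible points [15, Theorem 1]. By (3.7), $C_F\le64l_2r_k^2$.

Suppose $\|t^k-\theta\|\le r_k$. The difference $\theta-t^k$ is a sum of two model vectors with disjoint supports, so $\theta$ is feasible. Thus $v-\theta\in4r_k\mathcal K$ and $F(v)-F(\theta)\le128l_2r_k^2/N_3$. Expanding $F$ at $\theta$ and using (3.7) gives
$$\|\Gamma(v-\theta)\|^2\le\frac{256\,l_2r_k^2}{l_1N_3}+32\delta r_k^2+\frac{8r_k\nu}{l_1}.\tag{3.8}$$

Choose $N_2$ with $\rho^{N_2}\le1/8$. The final projection at most doubles the distance to any model vector. So Theorem 3.1 gives, for every model vector $t$,
$$\|t^{k+1}-t\|\le\tfrac14\|t^k-t\|+2C_1\|\Gamma(v-t)\|.\tag{3.9}$$
For small $\delta$ and large $C$, (3.8) is at most $(r_k/8C_1)^2$ whenever $r_k\ge C_2\nu/l_1$, with $C_2$ a suitable constant. Taking $t=\theta$ in (3.9), induction gives $\|t^k-\theta\|\le r_k$ up to and including the first $k$ with $r_k<C_2\nu/l_1$.

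From that index on, take $t=t^k$ in (3.9). This gives $\|t^{k+1}-t^k\|\le4\sqrt2C_1r_k$, and these increments sum to $\mathcal O(\nu/l_1)$. ∎

For independent centered $\sigma$-subgaussian noise, the usual net argument gives $\nu=\mathcal O\big(\sigma\sqrt{(s+\log|\mathbb M|)/n}\big)$ with high probability. For blocks of length $b=\Omega(\log(p/s))$, the sample size is $n=\mathcal O(s)$, as in [1]. It no longer depends on the link.

## 4 Hardness results

Identity (3.5) has a double root at $\tau=1-1/\sqrt2$. We build hard instances from supports of this density. In a *window model*, a set of coordinates is divided into windows, and a support selects one pattern in each window from an explicit list. The projection selects the heaviest pattern in each window.

**Theorem 4.1.** *Assume rETH, and fix $\varepsilon_0>1/\sqrt2$. No randomized algorithm running in time $\exp(o((\log p)^{6/5}))$, and in particular none running in polynomial time, solves the following problem with probability $2/3$.*

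*The input consists of $\Phi=I$, a rational orthogonal matrix $\Psi$, a window model $\mathbb M_1=\mathbb M_2$ with $\varepsilon\le\varepsilon_0$, and $\beta=\Gamma\theta$ for a model vector $\theta\in\{0,1\}^{2p}$. It has bit length $p^{\mathcal O(1)}$. The output must satisfy $\|\hat\theta_1-\theta_1\|\le\|\theta_1\|/4$.*

Observations (1.1) can be simulated from $\beta$, so the theorem covers them for any efficiently computable link.

Throughout this section, $q$ is a large constant prime and $V=\mathbb F_q^m$. Probabilities over $V$ are uniform. We first encode a satisfying assignment as a linear map that can be checked from its value at one random point.

**Lemma 4.2.** *Given a 3-CNF formula with $N$ variables and $\mathcal O(N)$ clauses, one can construct in randomized polynomial time an integer $m=\mathcal O(N^{5/6})$ and homogeneous polynomials with common zero set $\Sigma\subseteq V\times V$. Every $(u,a)\in\Sigma$ satisfies $\langle u,a\rangle=0$. If the formula is satisfiable, then with probability at least $1/(4q(N+1))$ there is a linear map $L^*$ such that:*

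*(a) $(u,L^*u)\in\Sigma$ for all $u$, and a satisfying assignment can be read from $L^*$;*

*(b) every other linear map $L$ satisfies $\Pr_u[(u,Lu)\in\Sigma]\le3/q$.*

*Proof.* Use two vectors of unknowns $z,z'$ over $\mathbb F_q$, with equations $z_i=z_i'$ and $z_iz_i'=z_i$. For a clause $C$, let $\ell_1,\ell_2,\ell_3$ be the affine functions indicating that its literals are false. Add a variable $z_C$ and the equations $z_C=\ell_1(z)\ell_2(z')$ and $z_C\ell_3(z')=0$. Solutions correspond bijectively to satisfying assignments.

As in [20], add $j$ random affine equations in $z$, with $j$ uniform in $[N+1]$. For some $j$, the expected number of surviving solutions lies in $(1/2q,1/2]$. By pairwise independence, exactly one then survives with probability at least $1/(4q)$. Assume this happens.

Take $K=\Theta(N^{1/6})$ sufficiently large and $d=K^5$. Store $z,z'$ in $d\times K$ matrices $Z,Z'$ whose first rows consist of ones, and add equations setting unused entries to zero. Write $Z_j,Z'_j$ for the columns. After padding with trivial equations, the system reads
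$$\sum_{j,j'\in[K]}Z_j^TM_{ikjj'}Z'_{j'}=0\qquad(i\in[3d],\ k\in[K]),\tag{4.1}$$
with known matrices $M_{ikjj'}$. Introduce also the $d\times3d$ matrix
$$Y_{(k,j,j',l,l'),\,i}=Z_l^TM_{ikjj'}Z'_{l'}.\tag{4.2}$$

To each of $Z,Z',Y$ assign four blocks of coordinates of $V$. Blocks 1 and 3 have the height of the matrix, and blocks 2 and 4 have its width. Thus $m=\mathcal O(d)$. On each group of four blocks of $(u,a)$, impose
$$\begin{aligned}\langle u_1,a_1\rangle+\langle u_2,a_2\rangle&=0,&\qquad\langle u_3,a_3\rangle+\langle u_4,a_4\rangle&=0,\\ \langle u_3,a_1\rangle+\langle u_2,a_4\rangle&=0,&\qquad\langle u_1,a_3\rangle+\langle u_4,a_2\rangle&=0.\end{aligned}$$
The first line, summed over the groups, gives $\langle u,a\rangle=0$.

Suppose $a=Lu$ makes these equations polynomial identities in $u$. In each equation, the two blocks of $a$ can then depend only on the two blocks of $u$ that occur there. So $a_1,a_2,a_3,a_4$ depend only on $u_2,u_1,u_4,u_3$, respectively. Comparing coefficients, the identities hold exactly when
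$$a_1=Tu_2,\quad a_2=-T^Tu_1,\quad a_3=Tu_4,\quad a_4=-T^Tu_3$$
for a single matrix $T$. Hence such maps $L$ correspond bijectively to triples of matrices $(Z,Z',Y)$.

Write $(x,\hat x)$, $(x',\hat x')$ and $(r,\hat r)$ for the pair $(u_2,a_1)$ in the three groups. Impose in addition, for all $k,j,j'$,
$$\hat x_1=\sum_lx_l,\qquad \hat x'_1=\sum_lx'_l,\qquad \sum_{l,l'}\hat r_{(k,l,l',l,l')}=0,$$
$$\sum_ir_i\,\hat x^TM_{ikjj'}\hat x'=\sum_{l,l'}x_lx'_{l'}\,\hat r_{(k,j,j',l,l')}.$$
Substitute $\hat x=Zx$, $\hat x'=Z'x'$ and $\hat r=Yr$. These equations become identities exactly when the first rows of $Z,Z'$ consist of ones and (4.1) and (4.2) hold.

Thus exactly one linear map $L^*$ makes all our equations identities. Any other map leaves a nonzero polynomial in $u$ of degree at most three. By the Schwartz–Zippel lemma, it vanishes with probability at most $3/q$. ∎

From now on, assume (a) and (b). Polarizing $\langle u,L^*u\rangle=0$ shows that $L^*$ is antisymmetric. We next show that valid labels which avoid $L^*$ are rarely antisymmetric.

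**Lemma 4.3.** *Let $\gamma>0$ and $q\ge q_0(\gamma)$. Let $A:D\to V$, with $D\subseteq V$, satisfy $(u,A(u))\in\Sigma$ and $A(u)\ne L^*u$ on $D$. Then*
$$\Pr_{u,v}\big[u,v\in D,\ \langle A(u),v\rangle+\langle A(v),u\rangle=0\big]\le\gamma.$$

*Proof.* Suppose not. Fix $B=-A$, extended by zero outside $D$, and put
$$D_v=\{u\in D:\langle A(u),v\rangle=\langle B(v),u\rangle\}.$$
We first make $A$ homogeneous, keeping $B$ fixed. Remove $0$ from $D$. On each punctured line through the origin that meets $D$, choose the point $u$ lying in the most sets $D_v$, and set $A(tu)=tA(u)$ for all $t\ne0$. The hypotheses on $A$ persist. The sets $D_v$ are now invariant under nonzero scalars, and their average density is at least $\gamma/2$.

Call a tuple $(u_1,\dots,u_k)\in D^k$ with sum zero *bad* if $\sum_iA(u_i)\ne0$. A bad tuple can lie in $D_v^k$ only if $\langle\sum_iA(u_i),v\rangle=0$, which has probability $1/q$ over $v$. At least a $\gamma/4$ fraction of the sets $D_v$ have density at least $\gamma/4$. So some $D'=D_v$ has density $\sigma\ge\gamma/4$ and the following property for $k=4$ and $k=9$: the bad tuples inside $D'$ form at most an $8/(\gamma q)$ fraction of all zero-sum $k$-tuples in $V$.

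The normalized Fourier coefficients of $1_{D'}$ are constant on punctured lines. By Parseval's identity, each nontrivial one has modulus at most $(q-1)^{-1/2}$. Therefore, for every $u$,
$$\Pr[u_1,u_2,u_3\in D'\mid u_1+u_2+u_3=u]\ge\sigma^3-(q-1)^{-1/2}\ge\sigma^3/2.$$
Independently for each $u$, choose such a triple uniformly, and set $f(u)=A(u_1)+A(u_2)+A(u_3)$.

Conditioning a triple to lie in $D'$ increases probabilities by a factor of at most $2/\sigma^3$. Also $D'=-D'$ and $A(-u)=-A(u)$. So the bounds for $k=9$ and $k=4$ give
$$\mathbb E_f\Big(\Pr_{u,v}[f(u)+f(v)\ne f(u+v)]+\Pr_u[u\in D',\ f(u)\ne A(u)]\Big)=\mathcal O_\gamma(1/q).$$
Coincidences among $u,v,u+v$ contribute at most $3q^{-m}$ here. Fix an $f$ achieving this bound.

The linearity test of [21] states that a map between finite abelian groups that violates additivity with probability $\epsilon<1/6$ agrees with a homomorphism outside a $2\epsilon$ fraction of inputs. Since $q$ is prime, that homomorphism is a linear map $L$. For large $q$, it agrees with $A$ on a subset of $D'$ of density at least $\gamma/8>3/q$. By (b), $L=L^*$. This contradicts $A(u)\ne L^*u$. ∎

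Write vectors in $\mathbb R^{V\times V}$ as $h=(h_u(a))$. Let $\mathcal H$ be the subspace of those $h$ that vanish outside $\Sigma$ and for which, for each $t\in\mathbb F_q$, the function
$$(u,v)\mapsto\sum_{a:\ \langle a,v\rangle=t}h_u(a)$$
is invariant under the action of $SL_2(\mathbb F_q)$ on pairs $(u,v)$. These are $q^{\mathcal O(m)}$ explicit linear equations with integer coefficients.

Let $\xi$ be the indicator of the graph of $L^*$. The alternating form $\langle L^*u,v\rangle$ is $SL_2$-invariant, so $\xi\in\mathcal H$. Every orthogonal direction in $\mathcal H$ is spread over many labels.

**Lemma 4.4.** *Let $\delta>0$ and $q\ge q_1(\delta)$. For every $h\in\mathcal H$ orthogonal to $\xi$, and every $A:V\to V$,*
$$\sum_uh_u(A(u))^2\le\delta^2\|h\|^2.$$

*Proof.* Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The function $\hat h(u,v)=\sum_ah_u(a)\chi(\langle a,v\rangle)$ is $SL_2$-invariant, and $\mathbb E|\hat h|^2=\|h\|^2/|V|$.

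Let $D$ be a set on which $(u,A(u))\in\Sigma$. Put $c(u)=1_D(u)h_u(A(u))$ and $f(u,v)=c(u)\chi(\langle A(u),v\rangle)$. Then $\mathbb Ec^2=\mathbb E\hat h\bar f$. Project $f$ onto the invariant functions and apply Cauchy–Schwarz:
$$(\mathbb Ec^2)^2\le\frac{\|h\|^2}{|V|}\;\mathbb E\,f(u,v)\overline{f(u',v')}.$$
Here $(u',v')=(g_{11}u+g_{12}v,\ g_{21}u+g_{22}v)$, with $(g_{ij})$ uniform in $SL_2(\mathbb F_q)$.

The event $g_{12}=0$ has probability $1/(q+1)$, and contributes at most $\mathbb Ec^2/q$. Otherwise $u,u'$ are independent and uniform, $g_{12}$ is uniform in $\mathbb F_q^*$, and
$$v=(u'-g_{11}u)/g_{12},\qquad v'=(g_{22}u'-u)/g_{12}.$$
Since $\langle A(u),u\rangle=0$ on $D$, the phase is $\chi(s(u,u')/g_{12})$, where $s(u,u')=\langle A(u),u'\rangle+\langle A(u'),u\rangle$. Its average over $g_{12}$ is $(q1_{s=0}-1)/(q-1)$. Dropping a nonpositive multiple of $(\mathbb Ec)^2$, we obtain
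$$(\mathbb Ec^2)^2\le\frac{\|h\|^2}{|V|}\Big(\frac{\mathbb Ec^2}q+2\big|\mathbb E\,c(u)c(u')1_{s(u,u')=0}\big|\Big).$$

Apply this first to the map $L^*$ with $D=V$. Then $s\equiv0$ and $\mathbb Ec=0$, so $\sum_uh_u(L^*u)^2\le\|h\|^2/q$.

Apply it next to $A$ with $D=\{u:(u,A(u))\in\Sigma,\ A(u)\ne L^*u\}$. By Lemma 4.3 and Cauchy–Schwarz, the last expectation is at most $\sqrt\gamma\,\mathbb Ec^2$. So $\sum_{u\in D}h_u(A(u))^2\le(1/q+2\sqrt\gamma)\|h\|^2$.

Since $h$ vanishes outside $\Sigma$, adding the two bounds proves the lemma for small $\gamma$ and large $q$. ∎

*Proof of Theorem 4.1.* **The model.** Take a prime $Q\in[q^m,2q^m]$, and identify the elements of $V$ with distinct elements of $\mathbb F_Q$. Let $\Omega$ be the set of polynomials of degree at most three over $\mathbb F_Q$. Fix $E\subset\mathbb F_Q$ with $\tau=|E|/Q$ within $1/Q$ of $1-1/\sqrt2$. The patterns
$$T_a=\{\omega\in\Omega:\omega(a)\in E\}\qquad(a\in V)$$
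are 4-wise independent events of probability $\tau$. The windows are $\{u\}\times\Omega$ for $u\in V$. The allowed supports are $S_A=\bigcup_u\{u\}\times T_{A(u)}$ for all maps $A:V\to V$. Put $S=S_{L^*}$.

**The basis.** The vectors $\phi_a=(1_{T_a}-\tau)/\sqrt{\tau(1-\tau)|\Omega|}$ are orthonormal and orthogonal to constants. Hence
$$(Jh)(u,\cdot)=\sum_ah_u(a)\phi_a$$
defines an isometry from $\mathbb R^{V\times V}$ into $\mathbb R^{V\times\Omega}$. Let $U$ be the orthogonal projector onto $J\mathcal H$ minus the orthogonal projector onto the constant vector $\mathbf 1$. Then $\Pi=U^2$ is a projector, and
$$\Psi=\begin{pmatrix}-U&I-\Pi\\ I-\Pi&U\end{pmatrix}$$
is orthogonal. It is rational and computable in time polynomial in $p=2|V||\Omega|$. Place both support families in the first half of the coordinates.

Take $\theta_1=\theta_2=[1_S;0]$. The vector $1_S-\tau\mathbf 1$ is a multiple of $J\xi$, so $U1_S=1_S-2\tau\mathbf 1$ and $\Pi1_S=1_S$. Therefore
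$$\beta=\theta_1+\Psi\theta_2=[2\tau\mathbf 1;0],$$
which the reduction knows.

**The incoherence.** We must bound $\|P'UP\|$, where $P$ and $P'$ are coordinate projectors onto unions of two supports. By enlarging the unions, we may assume that each uses two distinct labels in every window. Each then covers a fraction $\pi=\tau(2-\tau)$ of every window.

The range of $\Pi$ is the orthogonal sum of
$$\mathcal E=\operatorname{span}(1_S,1_{S^c})\qquad\text{and}\qquad\mathcal E_0=J(\mathcal H\cap\xi^\perp).$$
Take $h\in\mathcal H\cap\xi^\perp$. By Lemma 4.4, its part on the labels used by $P$ has norm at most $\sqrt2\delta\|h\|$. Let $h'$ be the remaining part. By 4-wise independence, $(P-\pi I)Jh'$ is orthogonal to $\mathbf 1$ and to the range of $J$. Hence $\|\Pi(P-\pi I)Jh\|\le\sqrt2\delta\|h\|$.

It follows that $\Pi P\Pi$ is within $3\delta$ of $K\oplus\pi I$ on $\mathcal E\oplus\mathcal E_0$, where $K$ is the compression of $P$ to $\mathcal E$. The same holds for $P'$. Since $U$ preserves $\mathcal E$ and is the identity on $\mathcal E_0$, Fact 2.3 gives
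$$\|P'UP\|^2=\|(\Pi P'\Pi)^{1/2}U(\Pi P\Pi)^{1/2}\|^2\le\max\big\{\|K'^{1/2}U_{\mathcal E}K^{1/2}\|^2,\ \pi^2\big\}+6\delta.$$

Use the normalized vectors $1_S,1_{S^c}$ as a basis of $\mathcal E$. Then
$$U_{\mathcal E}=\begin{pmatrix}1-2\tau&-2\sqrt{\tau(1-\tau)}\\-2\sqrt{\tau(1-\tau)}&2\tau-1\end{pmatrix}.$$
The matrix $K$ is an average over windows. Window $u$ contributes $K_0=\operatorname{diag}(1,\tau)$ if $P$ uses the label $L^*u$, and $\pi I$ otherwise. By separate convexity, it suffices to consider $K,K'\in\{K_0,\pi I\}$.

* If either matrix is $\pi I$, the squared norm is at most $\pi=1/2+\mathcal O(1/Q)$.
* The symmetric matrix $K_0^{1/2}U_{\mathcal E}K_0^{1/2}$ has trace $(1-\tau)(1-2\tau)$ and determinant $-\tau$. At $\tau=1-1/\sqrt2$, its eigenvalues are $1/\sqrt2$ and $1-\sqrt2$.

Thus $\varepsilon^2\le1/2+6\delta+\mathcal O(1/Q)$. This is at most $\varepsilon_0^2$ for small $\delta$ and a large constant $q$.

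**Decoding.** Suppose $\|\hat\theta_1-\theta_1\|\le\|\theta_1\|/4$. In each window $u$, let $\hat A(u)$ be the label of the pattern indicator nearest to $\hat\theta_1$. Distinct indicators have squared distance $2\tau(1-\tau)|\Omega|$. So $\hat A$ differs from $L^*$ on a fraction at most $1/(8(1-\tau))<1/4$ of the windows. For every $v$, the majority value of $\hat A(u+v)-\hat A(u)$ over $u$ is then $L^*v$. This yields a satisfying assignment.

Repeat the reduction $\mathcal O(N)$ times, stop each run at its time bound, and check the resulting assignments. Since $\log p=\mathcal O(N^{5/6})$, this decides 3-SAT with bounded error in time $2^{o(N)}$, contradicting rETH. ∎

The same subspace determines the threshold when the components lie in arbitrary sets. There the update of [1] is already optimal, so Theorem 3.1 has to use the coordinate structure of sparsity models.

**Proposition 4.5.** *Let $\mathcal A,\mathcal B\subset\mathbb R^p$ be closed sets with efficient nearest-point maps. Suppose that $|\langle a-a',b-b'\rangle|\le\varepsilon\|a-a'\|\|b-b'\|$ for all $a,a'\in\mathcal A$ and $b,b'\in\mathcal B$, and that $\beta=a^*+b^*\in\mathcal A+\mathcal B$ is given. If $\varepsilon<1/2$, the iteration*
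$$(a,b)\leftarrow\big(\mathcal P_{\mathcal A}(\beta-b),\ \mathcal P_{\mathcal B}(\beta-a)\big)$$
*converges linearly to $(a^*,b^*)$. Under rETH, for each fixed $\varepsilon>1/2$, no polynomial-time algorithm recovers $a^*$ on all such instances.*

*Proof.* For $b\in\mathcal B$, the nearest point $a^+$ to $\beta-b$ satisfies $\|a^+-a^*\|^2\le2\langle a^+-a^*,b^*-b\rangle$. Hence $\|a^+-a^*\|\le2\varepsilon\|b-b^*\|$, and likewise for the other component.

For hardness, let $U$ now be the projector onto $\mathcal H$, and form $\Psi$ from it as above. Let $\mathcal A$ consist of the indicators of graphs of maps $V\to V$, padded with zeros, and let $\mathcal B=\Psi\mathcal A$. Then $[\xi;0]+\Psi[\xi;0]=0$.

If two graphs differ in $k$ rows, their difference $f$ has $\|f\|^2=2k$ and $|\langle f,\xi\rangle|\le k\le\|\xi\|^2$. With Lemma 4.4, this gives $\|Uf\|^2\le(1/2+2\delta^2)\|f\|^2$. So the incoherence is at most $1/2+2\delta^2$, and demixing $\beta=0$ reveals $L^*$. ∎

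The threshold $1/\sqrt2$ is sharp over the class of structured sparsity models with efficient projections. A particular family, such as plain block sparsity, may remain tractable somewhat beyond it. We do not treat the endpoint $\varepsilon=1/\sqrt2$, and we have not optimized the constants in Algorithm 1 or tested it numerically.
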